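# Robust Lower Bounds for Identifying Quantum Channels in Diamond Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the hardness of an ensemble of quantum channels survives when its members are moved slightly. Consider channels with input dimension $d_A$, output dimension $d_B\ge2$ and Choi rank at most $r$, and let $\varepsilon$ be below a universal constant. Every ensemble that is $2\varepsilon$-separated in diamond distance can be moved by at most $\gamma\le\varepsilon$ to one whose members are identified with
$$O\!\left(\frac{d_Ad_Br}{\varepsilon^2\max\{1,\gamma/\varepsilon^2\}^{\theta}}\right)$$
queries. Here $\theta=\frac{d_A^2-r^2}{r(d_Ad_B-r)}$ if $r<d_A$, and $\theta=0$ otherwise. We prove a matching lower bound when $d_A\le rd_B/2$, and in all dimensions when $\gamma=\varepsilon$. As a consequence, identifying a member of the easiest $\varepsilon$-covering net takes $\Theta(d_Ad_Br/\varepsilon^{2-\theta})$ queries, with universal constants. The upper bound hides a label for each channel in a small rotation of its input, which can be read at the Heisenberg rate.

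## 1 Introduction

Oufkir and Girardi [1] proved that learning a channel with input dimension $d_A$, output dimension $d_B$ and Choi rank $r$ to diamond distance $\varepsilon$ takes $\widetilde\Omega(d_Ad_Br/\varepsilon)$ queries if $d_A=rd_B$, and $\widetilde\Omega(d_Ad_Br/\varepsilon^2)$ queries if $d_A\le rd_B/2$. By the upper bounds of [2, 3, 4] and the later lower bounds of [5, 6, 7], the query complexity is now known to be
$$
N=\begin{cases}\Theta(d_Ad_Br/\varepsilon)&\text{when } d_A=rd_B,\\ \Theta(d_Ad_Br/\varepsilon^2)&\text{when } d_A<rd_B.\end{cases}\tag{1}
$$

The three arguments in [1] assume increasing amounts of structure. An existing packing net gives the rate $1/\sqrt\varepsilon$. A large separated ensemble with close Stinespring isometries gives $1/\varepsilon$. The rate $1/\varepsilon^2$ uses an exact orthogonality between a central isometry and its displacements. This raises two questions. What is the best lower bound that holds for every net? And how accurately must a hard ensemble be positioned in order to stay hard?

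Our main result (Theorem 9) addresses both. Let $R(\varepsilon,\gamma)$ be the largest number of queries that a $2\varepsilon$-separated ensemble can be guaranteed to require for identification, after each member is moved by at most $\gamma$ among channels of Choi rank at most $r$. The algorithm knows the moved ensemble. For small $\varepsilon$ and $d_A\le rd_B/2$ we prove
$$
R(\varepsilon,\gamma)=\begin{cases}\Theta\left(\dfrac{d_Ad_Br}{\varepsilon^2}\right)&\text{when } 0\le\gamma\le\varepsilon^2,\\[2ex] \Theta\left(\dfrac{d_Ad_Br}{\varepsilon^{2-2\theta}\gamma^{\theta}}\right)&\text{when } \varepsilon^2\le\gamma\le\varepsilon,\end{cases}\tag{2}
$$
where
$$
\theta:=\frac{d_A^2-r^2}{r(d_Ad_B-r)}\quad\text{if } r<d_A,\qquad \theta:=0\quad\text{if } r\ge d_A.\tag{3}
$$
For $\gamma=\varepsilon$, the restriction $d_A\le rd_B/2$ is not needed. It follows that the optimal lower bound valid for all $\varepsilon$-covering nets is
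$$
N=\Theta\!\left(\frac{d_Ad_Br}{\varepsilon^{2-\theta}}\right).\tag{4}
$$

For $r\ge d_A$, every net is therefore as hard as tomography itself. The proofs in [5, 6] reach this bound with specially designed ensembles. Earlier arguments based on packing numbers gave exponent $0$ in [8], exponent $1/2$ in [1, Appendix A], and an exponent at most $1$ in [2] (see [6, Section 1.3]).

For $r<d_A$, no ensemble keeps the rate $1/\varepsilon^2$ under all perturbations much larger than $\varepsilon^2$. The exponent in (1) jumps from $1$ to $2$, but the exponent in (4) takes intermediate values. For example, it tends to $2-1/r$ when $d_A=d_B\to\infty$ with $r$ fixed. Ensembles of cardinality $e^{O(d_Ad_Br)}$, such as those of [1], are more fragile still: if $r\le d_A/2$ and $rd_B=O(d_A)$, then $O(d_Ad_Br/\varepsilon)$ queries suffice after a perturbation of size $\varepsilon/2$ (Corollary 10). There is no conflict with (1), because identification comes with the promise that the channel is exactly on a known list.

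The proof has two steps. We first bound the cost of identification, from both sides, in terms of the quantity $\|\mathbb 1-V^\dagger W\|$ for Stinespring isometries $V,W$. We then determine how much a perturbation can increase this quantity. Input rotations whose generators lie outside the Kraus span can be estimated at the Heisenberg rate [9], and there are at least $d_A^2-r^2$ such directions. A random rotation thus attaches an easily read label to each channel. As in random binning [10], the label only has to separate channels that coarse tomography confuses. For the converse, we construct ensembles on which no perturbation does better. Testing hard instances against small perturbations is the viewpoint of smoothed analysis [11].

Section 2 contains the two general bounds. Section 3 constructs the perturbations. Section 4 constructs the hard ensembles and proves (2) and (4). Three lemmas are proved in the appendices.

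### 1.1 Notation

We assume throughout that $d_B\ge2$ and $d_A/d_B\le r\le d_Ad_B$, and we abbreviate
$$d:=d_A,\qquad D:=rd_B,\qquad n:=dD=d_Ad_Br.$$
When $r<d$ we also set
$$v:=d^2-r^2,\qquad h:=2d(D-d),\qquad \kappa:=v+h/2=n-r^2\ge n/2,$$
so that $\theta=v/\kappa$. The letters $C,c$ and all implicit constants are universal.

The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A square matrix is written $Z=\operatorname{Re}Z+i\operatorname{Im}Z$ with both parts Hermitian.

A set is *$t$-separated* if its pairwise distances exceed $t$. We use the usual volume bounds for a ball of radius $\rho$ in a real normed space of dimension $k$. Its $t$-separated subsets have at most $(1+2\rho/t)^k$ points, so that many balls of radius $t$ cover it. Some $t$-separated subset has at least $\max\{1,\rho/t\}^k$ points.

### 1.2 Quantum channels and their dilations

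Let $\mathcal C=\mathcal C(d_A,d_B,r)$ be the set of channels from $\mathcal H_A$ to $\mathcal H_B$ of Choi rank at most $r$, and fix $\mathcal H_E=\mathbb C^r$. Each member of $\mathcal C$ has the form $\Phi_V=\operatorname{Tr}_E[V\cdot V^\dagger]$ for an isometry $V:\mathcal H_A\to\mathcal H_E\otimes\mathcal H_B$, which we call a *dilation*. For an operator $U$ on $\mathcal H_E$, we write $UV$ for $(U\otimes\mathbb 1_B)V$. The dilations of $\Phi_V$ are the isometries $UV$ with $U\in\mathrm U(r)$. The normalised Choi state $J_\Phi$ satisfies
$$\|J_{\Phi_V}-J_{\Phi_W}\|_1\le\|\Phi_V-\Phi_W\|_\diamond\le2\|V-W\|.\tag{5}$$

For isometries $V,W$, define the symmetric quantity
$$\delta(V,W):=\|\mathbb 1-V^\dagger W\|.$$
Expanding the products shows that
$$
\begin{aligned}
(V-W)^\dagger(V-W)&=2(\mathbb 1-\operatorname{Re}V^\dagger W),\\
\mathbb 1-V^\dagger V'&=(\mathbb 1-V^\dagger W)+(\mathbb 1-W^\dagger V')-(V-W)^\dagger(V'-W).
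\end{aligned}\tag{6}
$$
Hence
$$\|V-W\|^2\le2\delta(V,W),\qquad \sqrt{\delta(V,V')}\le\sqrt{\delta(V,W)}+\sqrt{\delta(W,V')}.\tag{7}$$

### 1.3 Ensembles, perturbations and nets

An *ensemble* is a finite family $\mathcal S=\{\Phi_x\}_{x\in[M]}\subset\mathcal C$. It is *$2\varepsilon$-diamond-far* if it is $2\varepsilon$-separated in diamond norm. A *$\gamma$-perturbation* of $\mathcal S$ is an ensemble $\{\Psi_x\}_{x\in[M]}\subset\mathcal C$ with $\|\Psi_x-\Phi_x\|_\diamond\le\gamma$ for all $x$.

An *$\varepsilon$-covering net* is an ensemble that has a member within diamond distance $\varepsilon$ of every channel in $\mathcal C$. Every maximal $\varepsilon$-separated subset of $\mathcal C$ is such a net.

### 1.4 The coherent query model

A *coherent algorithm* alternates queries with arbitrary channels, keeps an unrestricted quantum memory, and ends with a measurement. It is *parallel* if it applies all its queries at once to one entangled state.

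Let $Q(\mathcal S)$ be the least number of queries with which a coherent algorithm, given $\Phi_x$, outputs $x$ with probability at least $2/3$ for every $x$. The algorithm may depend on $\mathcal S$. We define
$$
R(\varepsilon,\gamma):=\max_{\mathcal S\ \ 2\varepsilon\text{-diamond-far}}\ \ \min_{\mathcal S'\text{ a }\gamma\text{-perturbation of }\mathcal S}Q(\mathcal S').
$$

## 2 General bounds on channel identification

Our first tool localises the dimension count of the polynomial method [12, 8]. Bounds of this type were proved in [6, Section 4] for two structured families of isometries. Perturbations destroy that structure, so we need a version that assumes only closeness in $\delta$.

**Theorem 1 (General lower bound).** *Suppose that an ensemble $\mathcal S$ has more than $2^{14n}$ members with dilations $V_x$ satisfying $\delta(V_0,V_x)\le\tau$, for a common isometry $V_0$ and some $\tau>0$. Then $Q(\mathcal S)>n/\tau$.*

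*Proof.* Let $M$ be the number of these members, and suppose that $N\le n/\tau$ queries identify them. Purify the algorithm and keep all environments. Its state before the final measurement $\{\Lambda_x\}$ is then a vector $F(V)$. This vector is a polynomial in the $n$ entries of $V$, with no complex conjugates, and $\|F(V)\|\le\|V\|^N$ for every matrix $V$.

Put $\Delta=V_x-V_0$. Then $\|V_0^\dagger\Delta\|\le\tau$ and $\|\Delta\|^2\le2\tau$. For complex $z$ with $|z|=2$, this gives
$$\|V_0+z\Delta\|^2\le1+12\tau .$$
Write $F(V_0+z\Delta)=\sum_jz^jF_j(\Delta)$, with $F_j$ homogeneous of degree $j$. Cauchy's estimate gives $\|F_j(\Delta)\|\le2^{-j}e^{6N\tau}\le 2^{-j}e^{6n}$. With $k=9n+2$, we obtain
$$\sum_{j>k}\|F_j(\Delta)\|\le2^{-k}e^{6n}\le\tfrac14 .$$

Let $\Pi$ project onto the span of the coefficient vectors of $F_0,\dots,F_k$. It does not depend on $x$, and its rank is at most $\binom{n+k}{k}\le2^{10n+2}$. Since $\|(\mathbb 1-\Pi)F(V_x)\|\le1/4$,
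$$\operatorname{Tr}[\Lambda_x\Pi]\ge\|\Lambda_x^{1/2}\Pi F(V_x)\|^2\ge\big(\sqrt{2/3}-1/4\big)^2\ge\tfrac14 .$$
Summing over $x$ gives $M\le2^{10n+4}\le2^{14n}$, a contradiction. ∎

For the opposite direction, we need to estimate an isometry with respect to $\delta$. Set $D'=250D$ and regard $\mathbb C^D$ as a subspace of $\mathbb C^{D'}$.

**Lemma 2.** *For $0<\tau\le1$, there is a parallel algorithm that makes $O(n/\tau)$ queries to an isometry $V:\mathbb C^d\to\mathbb C^D$ and outputs an isometry $W:\mathbb C^d\to\mathbb C^{D'}$ such that $\min_\varphi\delta(W,e^{i\varphi}V)\le\tau$ with probability at least $0.9$.*

The proof is in Appendix A. It uses the covariant measurement of [13, 14], with weights taken from Hua's Poisson kernel [15]. The closest earlier estimate is [7, Lemma 3.1], which obtains the Heisenberg rate for the error inside the image of $V$, in Hilbert–Schmidt norm. Covariant measurements that are optimal in diamond distance appear in [4, 16].

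The following result transfers the lemma to channels.

**Theorem 3 ([3, 6, 8]).** *For every parallel algorithm with $N$ queries to an isometry $V:\mathcal H_A\to\mathcal H_E\otimes\mathcal H_B$ and a classical output, there is a parallel algorithm with $N$ queries to $\Phi_V$ whose output distribution is that of the first algorithm on $UV$, averaged over Haar random $U\in\mathrm U(r)$.*

**Theorem 4 (General upper bound).** *Let $0<\tau\le1$. Suppose that the dilations of an ensemble $\mathcal S$ satisfy $\delta(V_x,UV_y)>\tau$ for all $x\ne y$ and all $U\in\mathrm U(r)$. Then $Q(\mathcal S)=O(n/\tau)$, and parallel queries suffice.*

*Proof.* Combine Theorem 3 with Lemma 2 at accuracy $\tau/4$. On input $\Phi_x$, with probability at least $0.9$, the output satisfies $\delta(W,UV_x)\le\tau/4$ for some $U\in\mathrm U(r)$. By (7), no index $y\ne x$ can have the same property. ∎

By (5) and (7), a $2\varepsilon$-diamond-far ensemble satisfies the hypothesis with $\tau=\varepsilon^2/2$. So for every such ensemble, as is also known from [2, 3],
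$$Q(\mathcal S)=O(n/\varepsilon^2).\tag{8}$$

## 3 Perturbations that make an ensemble easy

In this section $r<d$. We separate the dilations in $\delta$ by rotating their inputs. The next lemma shows that a unitary on the environment can rarely undo such a rotation.

**Lemma 5.** *Let $\mathcal L$ be a complex subspace of $\mathbb C^{d\times d}$ of dimension at most $r^2$, and let $0<\rho^2\le\tau\le\rho$. If $H$ is uniform among the Hermitian matrices with $\|H\|\le\rho$, then, with distances in operator norm,*
$$\mathbb P\big(\operatorname{dist}(e^{iH},\mathcal L)\le\tau\big)\le425^{d^2}(\tau/\rho)^{v}.$$

*Proof.* Let $\mathcal A$ be the set of $H$ in the event. Assume it is nonempty, and fix $H_0\in\mathcal A$. For $H\in\mathcal A$, the matrix $\mathbb 1+iH$ is within $\tau+\rho^2/2\le2\tau$ of $\mathcal L$. Since $\mathcal L$ is complex, $H-H_0$ is within $4\tau$ of $\mathcal L$.

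Let $\mathcal P$ be a maximal $17\tau$-separated subset of $\mathcal A-H_0$. Consider the $|\mathcal P|^2$ matrices $G+iG'$ with $G,G'\in\mathcal P$. They are $17\tau$-separated, because $\operatorname{Re}$ and $\operatorname{Im}$ are contractions. They have norm at most $4\rho$ and lie within $8\tau$ of $\mathcal L$.

Their nearest points in $\mathcal L$ are therefore $\tau$-separated and have norm at most $12\rho$. The real dimension of $\mathcal L$ is at most $2r^2$, so $|\mathcal P|^2\le(25\rho/\tau)^{2r^2}$. Finally, $\mathcal A$ is covered by $|\mathcal P|$ balls of radius $17\tau$, whence
$$\mathbb P(H\in\mathcal A)\le(25\rho/\tau)^{r^2}(17\tau/\rho)^{d^2}\le425^{d^2}(\tau/\rho)^v.\qquad∎$$

**Proposition 6.** *Let $\{\Phi_{V_x}\}_{x\in[M]}$ be $2\varepsilon$-diamond-far, and let $\varepsilon^2\le\tau\le\gamma/2\le\varepsilon/2$. Define*
$$m:=\min\big\{M,\ 17^{2n}(\sqrt\tau/\varepsilon)^h\big\},\qquad p:=425^{d^2}(2\tau/\gamma)^v .$$
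*If $6mp\le1$, there are Hermitian matrices $H_x$ with $\|H_x\|\le\gamma/2$ such that the isometries $V_xe^{iH_x}$ define a $\gamma$-perturbation that can be identified with $O(n/\tau)$ parallel queries.*

*Proof.* Draw the $H_x$ independently and uniformly from the ball of radius $\rho=\gamma/2$, and put $V_x'=V_xe^{iH_x}$. By (5), this is a $\gamma$-perturbation. Say that $x\ne y$ *collide* if $\delta(V_x',UV_y')\le\tau$ for some $U\in\mathrm U(r)$. Call them *neighbours* if they collide for some admissible choice of $H_x,H_y$.

*Each pair collides with probability at most $p$.* Fix $H_y$. We have
$$\delta(V'_x,UV'_y)=\|e^{iH_x}-V_x^\dagger UV_y'\|,$$
so Lemma 5 applies with $\mathcal L=\{V_x^\dagger TV_y':T\in\mathbb C^{r\times r}\}$.

*Each $x$ has at most $m$ neighbours.* Complete $V_x$ to a unitary $(V_x\ \ V_x^\perp)$. For each neighbour $y$, choose $U_y$ witnessing a collision and write
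$$U_yV_y=V_xZ_y+V_x^\perp Y_y .$$
Then $\|Z_y-\mathbb 1\|\le\tau+2\rho\le2\varepsilon$. An input rotation does not change the image of an isometry, so
$$\|Y_y\|=\|(V_x^\perp)^\dagger(U_yV_y'-V_x')\|\le\sqrt{2\tau}.$$
The matrices $Z_y$ and $Y_y$ lie in spaces of real dimension $2d^2$ and $h$. Cover both ranges by balls of radius $\varepsilon/4$. The number of pairs of balls is at most
$$17^{2d^2}(13\sqrt\tau/\varepsilon)^h\le17^{2n}(\sqrt\tau/\varepsilon)^h .$$
Two neighbours in the same pair of balls would have dilations within $\varepsilon$ of each other, contrary to (5).

The collision event of a pair of neighbours is mutually independent of the events of all disjoint pairs, and at most $2m-2$ other pairs of neighbours meet it. The Lovász local lemma [17] states that finitely many events of probability at most $p$, each mutually independent of all but $k$ others, can all be avoided if $ep(k+1)\le1$. Thus some choice of the $H_x$ has no collisions, and Theorem 4 applies. ∎

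## 4 Robust lower bounds

We now construct ensembles that remain hard after every perturbation. In each case we show that more than $2^{14n}$ of the perturbed channels have dilations in one small $\delta$-ball.

**Case $r<d_A$.** Order the product basis of $\mathcal H_E\otimes\mathcal H_B$ so that it starts with the $r$ vectors $|i\rangle_E|0\rangle_B$, and put $V_0=\binom{\mathbb 1_d}{0}$. Let $P(V)$ be the upper left $r\times r$ block of $V$. Since $P(UV)=UP(V)$, polar decomposition gives every channel in $\mathcal C$ a dilation with $P(V)\ge0$. We call such a dilation *normalised*.

For normalised dilations near $V_0$, the square root in the continuity theorem of [18] can be removed.

**Lemma 7.** *If $V,W$ are normalised and $P(V)\ge\mathbb 1/2$, then $\|V-W\|\le6\|\Phi_V-\Phi_W\|_\diamond$.*

The proof is in Appendix B.

Fix $\tau$ with $\varepsilon^2\le\tau\le1/10$. Let $\mathcal G$ be the $v$-dimensional real space of Hermitian $d\times d$ matrices whose upper left $r\times r$ block vanishes. Take $G\in\mathcal G$ with $\|G\|\le\tau$, and $Y\in\mathbb C^{(D-d)\times d}$ with $\|Y\|\le\sqrt\tau$. The map
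$$T\mapsto-\tfrac12\big(T^2+i[T,G]+G^2+Y^\dagger Y\big)$$
preserves the ball of Hermitian matrices of radius $\tau$. By Brouwer's theorem it has a fixed point $T$ there. The fixed point equation says exactly that
$$V_{G,Y}:=\begin{pmatrix}\mathbb 1+T+iG\\ Y\end{pmatrix}\tag{9}$$
is an isometry. It is normalised, with $P(V_{G,Y})\ge\mathbb 1/2$.

Let $G$ and $Y$ range independently over maximal $12\varepsilon$-separated subsets of their balls. The isometries (9) are then $12\varepsilon$-separated. By Lemma 7, their channels form a $2\varepsilon$-diamond-far ensemble, of cardinality
$$M\ge12^{-2n}\,(\sqrt\tau/\varepsilon)^h\,\max\{1,\tau/\varepsilon\}^v.\tag{10}$$

**Case $r\ge d_A$.** For $\Delta=\sum_i|i\rangle_E\otimes\Delta_i$, let $X(\Delta)$ be the $dd_B\times r$ matrix whose $i$-th column is the vectorisation of $\Delta_i/\sqrt d$. Then $J_{\Phi_V}=X(V)X(V)^\dagger$ and $\|X(\Delta)\|_2\le\|\Delta\|$. Define the norm
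$$\|\Delta\|_*:=\|X(\Delta)\|_1/\sqrt r .$$

**Lemma 8.** *Let $r\ge d$. There are an isometry $V_0$ and a real subspace $\mathcal T\subset\mathbb C^{D\times d}$ of dimension at least $n/2$ with the following properties, where $\Phi_0=\Phi_{V_0}$ and $X_0=X(V_0)$.*

1. *For $\Delta\in\mathcal T$, we have $\operatorname{Re}V_0^\dagger\Delta=0$ and $\|X(\Delta)X_0^\dagger+X_0X(\Delta)^\dagger\|_1\ge\|\Delta\|_*/3$.*
2. *Every $\Phi\in\mathcal C$ has a dilation $W$ with $\|W-V_0\|_*\le7\|\Phi-\Phi_0\|_\diamond$.*
3. *If $\|\Phi_V-\Phi_0\|_\diamond\le1/100$, then for every isometry $W:\mathbb C^d\to\mathbb C^D$ there is $U\in\mathrm U(r)$ with $\delta(V,UW)\le13\|V-W\|^2$.*
4. *The unit ball of $\|\cdot\|_*$ is covered by at most $C_0^n$ operator-norm balls of radius $1$, for a universal $C_0$.*

The proof is in Appendix C.

Let $t=L\varepsilon$, where $L\ge18$, $8t^2\le\varepsilon$ and $t\le1/400$. Let $\{\Delta_x\}_{x\in[M]}$ be a maximal subset of $\{\Delta\in\mathcal T:\|\Delta\|\le t\}$ that is $9\varepsilon$-separated in $\|\cdot\|_*$. By property 4, this ball of $\mathcal T$ is covered by at most $MC_0^n$ operator-norm balls of radius $18\varepsilon$ centred in $\mathcal T$. Comparing volumes gives
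$$M\ge C_0^{-n}(L/18)^{n/2}.\tag{11}$$
By property 1,
$$V_x:=(V_0+\Delta_x)(\mathbb 1+\Delta_x^\dagger\Delta_x)^{-1/2}\tag{12}$$
is an isometry, and $\|V_x-V_0-\Delta_x\|\le t^2/2$. Consequently,
$$\big\|J_{\Phi_{V_x}}-J_{\Phi_0}-X(\Delta_x)X_0^\dagger-X_0X(\Delta_x)^\dagger\big\|_1\le t^2+(t+t^2/2)^2\le4t^2 .$$
Applying property 1 to $\Delta_x-\Delta_y$ gives $\|J_{\Phi_{V_x}}-J_{\Phi_{V_y}}\|_1>3\varepsilon-8t^2\ge2\varepsilon$. So this ensemble is also $2\varepsilon$-diamond-far.

With both constructions in hand, we can state and prove the main result.

> **Theorem 9 (Robust lower bounds and their optimality).** *There is a universal $\varepsilon_0>0$ such that the following holds. Let $d_B\ge2$, $d_A/d_B\le r\le d_Ad_B$, $0<\varepsilon\le\varepsilon_0$ and $0\le\gamma\le\varepsilon$. With $\theta$ as in (3), put*
> $$\tau_*:=\varepsilon^2\max\{1,\gamma/\varepsilon^2\}^\theta .$$
>
> *(a) $R(\varepsilon,\gamma)=O(d_Ad_Br/\tau_*)$. Input rotations and parallel queries achieve this bound.*
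>
> *(b) If $d_A\le rd_B/2$, or if $\gamma=\varepsilon$, then $R(\varepsilon,\gamma)=\Omega(d_Ad_Br/\tau_*)$.*
>
> *(c) Every $\varepsilon$-covering net $\mathcal S\subset\mathcal C(d_A,d_B,r)$ has $Q(\mathcal S)=\Omega(d_Ad_Br/\varepsilon^{2-\theta})$. Some $\varepsilon$-covering net, which is also $\varepsilon/4$-separated, has $Q(\mathcal S)=O(d_Ad_Br/\varepsilon^{2-\theta})$.*

*Proof.* When $r<d$ and $\gamma\ge\varepsilon^2$, the definitions give
$$\varepsilon^2\le\tau_*\le\gamma,\qquad\tau_*^\kappa=\varepsilon^h\gamma^v.\tag{13}$$

*Part (a).* If $r\ge d$ or $\gamma\le\varepsilon^2$, the claim is (8). Otherwise take $\tau=c\tau_*$, with a universal $c\le1/2$. If $\tau<\varepsilon^2$, then (8) again suffices. If $\tau\ge\varepsilon^2$, then by (13) the parameters of Proposition 6 satisfy
$$6mp\le C^n\,\frac{\tau^{h/2+v}}{\varepsilon^h\gamma^v}=C^nc^\kappa\le(C\sqrt c)^n .$$
This is at most $1$ for small enough $c$, and the proposition gives the claim.

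*Part (b) for $r<d$.* We may assume $\gamma\ge\varepsilon^2$, since $R$ is nonincreasing in $\gamma$. Take the ensemble (9) with $\tau=L\tau_*$, where $L$ is a large universal constant. We have $\tau\le L\varepsilon\le1/10$ if $\varepsilon_0$ is small enough. Denote the isometries (9) by $V_x$, and let $W_x$ be normalised dilations of an arbitrary $\gamma$-perturbation.

Lemma 7 gives $\|W_x-V_x\|\le6\gamma$. As $\gamma\le\varepsilon\le\sqrt\tau$,
$$\|W_x-V_0\|\le2\tau+\sqrt\tau+6\gamma\le9\sqrt\tau .$$
The matrix $G_x':=\operatorname{Im}V_0^\dagger W_x$ has norm at most $\tau+6\gamma$. It lies in $\mathcal G$, because $W_x$ is normalised. Hence the $G'_x$ are covered by at most $15^v\max\{1,\gamma/\tau\}^v$ balls of radius $\tau$. If $G_x'$ and $G_y'$ lie in the same ball, then (6), with $V_0$ as the intermediate isometry, gives
$$\delta(W_x,W_y)\le\|G_x'-G_y'\|+2(9\sqrt\tau)^2\le164\tau .$$

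By (10), some ball contains at least $C^{-n}\Gamma$ indices, where
$$\Gamma:=(\sqrt\tau/\varepsilon)^h\,\max\{1,\tau/\varepsilon\}^v\,\min\{1,\tau/\gamma\}^v .$$
If $\gamma=\varepsilon$, the last two factors multiply to $(\tau/\varepsilon)^v$, and (13) gives $\Gamma=L^\kappa\ge L^{n/2}$. If $d\le D/2$, then $h\ge n$. Using $\min\{1,\tau/\gamma\}\ge\tau_*/\gamma$ and (13), we get $\Gamma\ge L^{h/2}\ge L^{n/2}$.

In both cases, a large enough $L$ puts more than $2^{14n}$ indices in one ball. By Theorem 1, the perturbed ensemble needs more than $n/(164L\tau_*)$ queries.

*Part (b) for $r\ge d$.* Here $\tau_*=\varepsilon^2$. Take the ensemble (12), with a universal $L$ such that $\sqrt{L/18}>2^{14}C_0^2$. The conditions on $t=L\varepsilon$ hold if $\varepsilon_0$ is small enough. Every $\gamma$-perturbation $\{\Psi_x\}$ satisfies
$$\|\Psi_x-\Phi_0\|_\diamond\le2t+t^2+\varepsilon\le4t\le1/100 .$$
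Property 2 of Lemma 8 provides dilations $W_x$ with $\|W_x-V_0\|_*\le28t$. By property 4 and (11), more than $2^{14n}$ of them lie in one operator-norm ball of radius $28t$.

Let $V$ be one of these. By property 3, all their channels have dilations within $13(56t)^2$ of $V$ with respect to $\delta$. Theorem 1 gives the lower bound $\Omega(n/\varepsilon^2)$.

*Part (c).* Take the hard ensemble from (b) with $\gamma=\varepsilon$, and replace each member by a nearest point of the given net. These points are distinct and form an $\varepsilon$-perturbation. This proves the lower bound.

For the upper bound, start from a maximal $\varepsilon/2$-separated subset of $\mathcal C$, and apply (a) with parameters $(\varepsilon/4,\varepsilon/8)$. The perturbed ensemble is $\varepsilon/4$-separated and covers $\mathcal C$ to within $5\varepsilon/8$. ∎

For ensembles of moderate cardinality, the same perturbation restores the Heisenberg rate.

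**Corollary 10.** *Let $r\le d_A/2$ and $0<\gamma\le\varepsilon\le\varepsilon_0$. Every $2\varepsilon$-diamond-far ensemble of $M$ channels has a $\gamma$-perturbation by input rotations that can be identified with*
$$O\!\left(\frac{d_Ad_Br}{\gamma}\,M^{1/(d_A^2-r^2)}\right)$$
*parallel queries. This is $O(d_Ad_Br/\gamma)$ if $\log M=O(d_Ad_Br)$ and $rd_B=O(d_A)$.*

*Proof.* Put $\tau=\frac\gamma2(6\cdot425^{d^2}M)^{-1/v}$. Since $v\ge3d^2/4$, we have $\tau=\Omega(\gamma M^{-1/v})$. Apply Proposition 6 if $\tau\ge\varepsilon^2$, and (8) otherwise. ∎

These results also limit any strengthening of the general lower bound [1, Theorem 1]. Its hypotheses concern only the cardinality of an ensemble, its diamond separation $2\varepsilon$, and the operator-norm diameter $\eta$ of its dilations. Input rotations with $\gamma=\varepsilon/2$ preserve the cardinality, leave the separation above $\varepsilon$, and increase $\eta$ by at most $\varepsilon/2$. Hypotheses of this kind therefore cannot yield the rate $1/\varepsilon^2$ when $r<d_A$. Some further structure, such as the orthogonality used in [1], is necessary.

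## 5 Conclusion

The optimal lower bound that holds for every $\varepsilon$-covering net of channels is $\Theta(d_Ad_Br/\varepsilon^{2-\theta})$. When $d_A\le rd_B/2$, formula (2) gives the full dependence on the size of the perturbation. In that regime, the rate $1/\varepsilon^2$ survives perturbations of size $\varepsilon$ if $r\ge d_A$, and only perturbations of size $O(\varepsilon^2)$ if $r<d_A$. When $d_A=rd_B$, Theorem 9(b) and (1) give $R(\varepsilon,\gamma)=\Theta(d_Ad_Br/\varepsilon)$ for all $\gamma\le\varepsilon$.

We have not determined $R(\varepsilon,\gamma)$ when $d_A<rd_B<2d_A$ and $\gamma\ll\varepsilon$. It is also open how the exponent changes if the perturbation may increase the Choi rank.

## A Proof of Lemma 2

Let $W:\mathbb C^d\to\mathbb C^{D'}$ be a Haar random isometry, and let $\mu$ be the law of $Z=W^\dagger V$. This is the law of a $d\times d$ block of a Haar unitary in $\mathrm U(D')$. Since $D'\ge2d$, its density on $\{\|Z\|<1\}$ is proportional to $\det(\mathbb 1-Z^\dagger Z)^{D'-2d}$ [19].

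### A.1 A distribution concentrated near the identity

For $0<s<1$, consider the Poisson kernel
$$p_s(Z):=(1-s^2)^{dD'}\,|\det(\mathbb 1-sZ)|^{-2D'}.$$
The substitution $Y=(Z-s\mathbb 1)(\mathbb 1-sZ)^{-1}$ is a bijection of the open unit ball. It satisfies
$$
\begin{aligned}
\mathbb 1-Y^\dagger Y&=(1-s^2)(\mathbb 1-sZ^\dagger)^{-1}(\mathbb 1-Z^\dagger Z)(\mathbb 1-sZ)^{-1},\\
\mathrm dY&=(1-s^2)(\mathbb 1-sZ)^{-1}\,\mathrm dZ\,(\mathbb 1-sZ)^{-1}.
\end{aligned}
$$
Its real Jacobian is thus $(1-s^2)^{2d^2}|\det(\mathbb 1-sZ)|^{-4d}$. Substituting into the density shows that if $Y\sim\mu$, then $Z\sim p_s\mu$. In particular, $p_s\mu$ is a probability measure.

For $Y\sim\mu$ and fixed unit vectors $u,u'$, we have $\mathbb P(|\langle u,Yu'\rangle|>1/4)=(15/16)^{D'-1}$. The norm $\|Y\|$ is at most twice the maximum of $|\langle u,Yu'\rangle|$ over a $1/4$-net of the sphere. Therefore
$$\mathbb P(\|Y\|>1/2)\le9^{4d}(15/16)^{D'-1}<0.01 .$$
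Now $\mathbb 1-Z=(1-s)(\mathbb 1-Y)(\mathbb 1+sY)^{-1}$. Taking $s=1-\tau/3$, we conclude that
$$\|\mathbb 1-Z\|\le\tau\quad\text{with probability at least }0.99\text{ under }p_s\mu.\tag{14}$$

Expand $\det(\mathbb 1-sZ)^{-D'}=\sum_Ns^Nf_N(Z)$. Each $f_N$ is a homogeneous polynomial of degree $N$, invariant under conjugation. Averaging over a phase gives
$$\int_0^{2\pi}p_s(e^{i\varphi}Z)\frac{\mathrm d\varphi}{2\pi}=(1-s^2)^{dD'}\sum_Ns^{2N}|f_N(Z)|^2.\tag{15}$$
Put $w_N=\int|f_N|^2\,\mathrm d\mu$. Since $\mu$ is phase invariant, integrating (15) shows that $\sum_Ns^{2N}w_N=(1-s^2)^{-dD'}$ for all $s\in(0,1)$. Thus
$$\pi_N:=(1-s^2)^{dD'}s^{2N}w_N$$
is a negative binomial distribution, with mean $dD's^2/(1-s^2)\le750n/\tau$.

### A.2 The measurement

We show that $N$ parallel queries can produce $W$ with density $|f_N(W^\dagger V)|^2/w_N$ relative to Haar measure.

By Schur–Weyl duality, $V^{\otimes N}=\bigoplus_\lambda q_\lambda(V)\otimes\mathbb 1$, where $\lambda$ runs over partitions of $N$ with at most $d$ rows. Here $q_\lambda(V)$ maps an irreducible representation of $\mathrm U(d)$, of dimension $a_\lambda$, isometrically into one of $\mathrm U(D')$, of dimension $b_\lambda$. Conjugation invariance gives an expansion
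$$f_N(Z)=\sum_\lambda c_\lambda\operatorname{Tr}q_\lambda(Z).$$

Write $|\cdot\rangle\!\rangle$ for vectorisation. Prepare the unit vector proportional to $\bigoplus_\lambda c_\lambda b_\lambda^{-1/2}|\mathbb 1_{a_\lambda}\rangle\!\rangle$, using a reference system and a fixed vector in each multiplicity space. The queries turn it into the unit vector proportional to $\bigoplus_\lambda c_\lambda b_\lambda^{-1/2}|q_\lambda(V)\rangle\!\rangle$.

By Schur orthogonality, the vectors
$$|\eta_W\rangle=\bigoplus_\lambda b_\lambda^{1/2}|q_\lambda(W)\rangle\!\rangle$$
satisfy $\int|\eta_W\rangle\langle\eta_W|\,\mathrm dW=\mathbb 1$ on this direct sum, so they define a measurement. The amplitude of outcome $W$ is proportional to $\sum_\lambda c_\lambda\operatorname{Tr}[q_\lambda(W)^\dagger q_\lambda(V)]=f_N(W^\dagger V)$, as required.

The algorithm draws $N\sim\pi$ and performs this measurement. Then $W^\dagger V$ has density (15) relative to $\mu$. The event $\min_\varphi\|\mathbb 1-e^{i\varphi}W^\dagger V\|\le\tau$ is phase invariant, so it has probability at least $0.99$ by (14). Aborting when $N$ exceeds $100$ times its mean costs at most another $0.01$. ∎

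## B Proof of Lemma 7

We use a standard estimate for Sylvester's equation. If $S\ge s\mathbb 1$ with $s>0$, and $S'\ge0$, then
$$T=\int_0^\infty e^{-uS}(ST+TS')e^{-uS'}\,\mathrm du .$$
Hence, in both operator norm and trace norm,
$$\|T\|\le\|ST+TS'\|/s.\tag{16}$$

Write $V=\sum_i|i\rangle_E\otimes K_i$ and $P=P(V)$, so that $P_{il}=\langle0|K_i|l\rangle$. The row of $P^\dagger V$ with index $(l,j)$ is
$$\sum_i\langle l|K_i^\dagger|0\rangle\langle j|K_i=\langle l|\,\Phi_V^\dagger(|0\rangle\langle j|).$$
Up to the order of its rows, $P^\dagger V$ is therefore a fixed submatrix of
$$(\mathrm{Id}\otimes\Phi_V^\dagger)\Big(\sum_j|j\rangle\langle0|\otimes|0\rangle\langle j|\Big).$$
The operator in parentheses has norm $1$.

Put $P'=P(W)$ and $t=\|\Phi_V-\Phi_W\|_\diamond$. The diamond norm of a map equals the completely bounded norm of its adjoint, and $P,P'$ are Hermitian. Thus $\|PV-P'W\|\le t$.

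The upper left block gives $\|P^2-P'^2\|\le t$. Since $P^2-P'^2=P(P-P')+(P-P')P'$, inequality (16) yields $\|P-P'\|\le2t$. Finally,
$$\tfrac12\|V-W\|\le\|P(V-W)\|\le\|PV-P'W\|+\|P-P'\|\le3t.\qquad∎$$

## C Proof of Lemma 8

As in [1, Appendix B], we take a central channel with orthogonal Kraus operators of comparable size. Ours has rank exactly $r$ and is chosen so that property 3 holds.

Write $r=\sum_{i=1}^dq_i$ with $q_i\in\{\lfloor r/d\rfloor,\lceil r/d\rceil\}$, and put $q=\lfloor r/d\rfloor\ge1$. Then $q_i\le d_B$ and $q_i\le2q$. Label a basis of $\mathcal H_E$ by the pairs $(i,j)$ with $0\le j<q_i$, and define
$$V_0|i\rangle:=\frac1{\sqrt{q_i}}\sum_{j<q_i}|i,j\rangle_E|j\rangle_B .$$
The columns of $X_0$ are orthogonal, with norms $(dq_i)^{-1/2}$. In a suitable orthonormal basis of $\mathbb C^{dd_B}$, we therefore have $X_0=\binom S0$ with $S\ge s\mathbb 1_r$ and $s=(2r)^{-1/2}$.

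### C.1 Property 1

Write $X(\Delta)=\binom PY$ in this basis, with $P$ of size $r\times r$. Define $\mathcal T$ by the conditions $\operatorname{Re}V_0^\dagger\Delta=0$ and $P=P^\dagger$. Since $d^2\le n/2$ and $r^2\le n$,
$$\dim\mathcal T\ge2n-d^2-r^2\ge n/2 .$$
For $\Delta\in\mathcal T$, let $\ell$ be the trace norm of $X(\Delta)X_0^\dagger+X_0X(\Delta)^\dagger$. This matrix has $PS+SP$ and $YS$ among its blocks. By (16), $\|P\|_1\le\ell/s$, and also $\|Y\|_1\le\ell/s$. Hence $\|\Delta\|_*\le2\sqrt2\,\ell\le3\ell$.

### C.2 Property 2

Put $t=\|\Phi-\Phi_0\|_\diamond$. A change of dilation multiplies $X(W)$ on the right by an arbitrary unitary. We can therefore choose $W$ so that $X(W)=\binom PY$ with $P\ge0$. The blocks of $J_\Phi-J_{\Phi_0}$ give
$$\|P^2-S^2\|_1\le t,\qquad\|YP\|_1\le t,\qquad\|Y\|_2^2\le t .$$
By (16), $\|P-S\|_1\le t/s$.

Let $\Pi$ be the spectral projector of $P$ for the interval $[0,s/2)$. Then
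$$\tfrac s2\operatorname{Tr}\Pi\le\operatorname{Tr}[\Pi(S-P)]\le t/s .$$
It follows that $\|Y\Pi\|_1\le\|Y\|_2\|\Pi\|_2\le\sqrt2\,t/s$. On the complementary subspace $P\ge s/2$, so $\|Y(\mathbb 1-\Pi)\|_1\le2t/s$. Adding the three contributions,
$$\|W-V_0\|_*\le\frac{(3+\sqrt2)\,t}{s\sqrt r}\le7t .$$

### C.3 Property 3

For a Hermitian $d\times d$ matrix $G$, define an operator on $\mathcal H_E$ by
$$\Xi(G):=\sum_{i,l}\sum_{j<q}\frac{\sqrt{q_iq_l}}q\,G_{il}\,|i,j\rangle\langle l,j| .$$
Then $V_0^\dagger\Xi(G)V_0=G$ and $\|\Xi(G)\|\le2\|G\|$.

By [18], any two channels have Stinespring isometries, with a common and possibly larger environment, whose distance is at most the square root of their diamond distance. For $\Phi_0$ and $\Phi_V$, these isometries have the form $S_0V_0$ and $S_1V$, where $S_1$ is a contraction on the environment and $S_0$ is an isometry, since $V_0$ is minimal. The contraction $T=S_0^\dagger S_1$ on $\mathcal H_E$ thus satisfies $\|V_0-TV\|\le1/10$.

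The real linear map $G\mapsto V^\dagger T^\dagger\Xi(G)TV$ is then within $2/5$ of the identity, so it has an inverse of norm at most $2$. Hence every Hermitian $G$ equals $V^\dagger HV$ for some Hermitian $H$ on $\mathcal H_E$ with $\|H\|\le4\|G\|$.

Put $t=\|V-W\|$, and apply this to $G=\operatorname{Im}V^\dagger W$, whose norm is at most $t$. With $U=e^{-iH}$,
$$V^\dagger UW=\operatorname{Re}V^\dagger W-iV^\dagger H(W-V)+V^\dagger(U-\mathbb 1+iH)W .$$
By (6), $\delta(V,UW)\le t^2/2+4t^2+8t^2\le13t^2$.

### C.4 Property 4

Let $\mathsf N(K,K')$ be the number of translates of $K'$ needed to cover $K$. For a symmetric convex body $K$, the Euclidean unit ball $B_2$ and a standard Gaussian vector $g$, the Sudakov and dual Sudakov inequalities [20] state that
$$\log\mathsf N(K,uB_2)\le\frac C{u^2}\Big(\mathbb E\sup_{z\in K}\langle g,z\rangle\Big)^2,\qquad\log\mathsf N(B_2,uK)\le\frac C{u^2}\big(\mathbb E\|g\|_K\big)^2 .$$
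We apply them in $\mathbb C^{D\times d}$, viewed as a real Euclidean space with the Hilbert–Schmidt norm. Recall that a Gaussian $k\times l$ matrix has expected operator norm $O(\sqrt k+\sqrt l)$.

The reshaping $\Delta\mapsto\sqrt d\,X(\Delta)$ is a Euclidean isometry. It maps the unit ball $K_*$ of $\|\cdot\|_*$ onto the trace-norm ball of radius $\sqrt{dr}$ in $\mathbb C^{dd_B\times r}$. Since $r\le dd_B$,
$$\mathbb E\sup_{z\in K_*}\langle g,z\rangle=O\big(\sqrt{dr}\sqrt{dd_B}\big)=O\big(\sqrt{dn}\big).$$
The first inequality therefore gives $\log\mathsf N(K_*,\sqrt d\,B_2)=O(n)$.

For the operator-norm unit ball $K_{\rm op}$, the second inequality gives $\log\mathsf N(\sqrt d\,B_2,K_{\rm op})=O(dD)=O(n)$. Composing the two coverings proves property 4. ∎
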